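\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{center}
{\Large\textbf{On convex hulls of partially Gaussian samples}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} {\small
Let $G$ be a bounded centered Gaussian process in $\R^d$. Let $X$ be a separable process such that $\sum c_jX(t_j)$ and $\sum c_jG(t_j)$ have the same law for all times $t_j$ and all coefficient vectors $c$ in a given family $\Lambda$. For every $\Lambda$ we determine what remains, in the worst case, of Davydov's limit theorem for the convex hull of $n$ independent paths of $X$.

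Scale each $c$ so that its sum is $1$ (a mean) or $0$ (a contrast). If $\Lambda$ contains infinitely many means, the limit shape persists, and so does the rate $o((\ln n)^{-1/2})$ for continuous $G$ on a compact space. If $\Lambda$ contains a contrast and a finite, nonzero number of means, the limit shape persists but that rate becomes $o((\ln n)^{-1/3})$. Examples show that neither rate can be improved. For every other $\Lambda$ there are continuous examples whose hulls grow arbitrarily fast.}

\medskip
\noindent\emph{Key-words:} convex hull, limit shape, Gaussian marginals, rate of convergence, chaining.

\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of a process $X=\{X(t),\,t\in T\}$ in $\R^d$, and put
$$
W_n=\conv\{X_i(t):\ i\le n,\ t\in T\},\qquad u_n=\sqrt{2\ln n}.
$$
Davydov \cite{D} proved that if $X$ is bounded, centered and Gaussian, then $W_n/u_n$ converges a.s.\ to the convex hull $W$ of the concentration ellipsoids of the vectors $X(t)$. For continuous $X$ on a compact space he deduced from Goodman's theorem \cite{G} that the Hausdorff distance is $o((\ln n)^{-1/2})$. He also asked about non-Gaussian processes, and discussed those with regularly varying tails. Later work allowed the sample to be weakly dependent \cite{DD,DP1} or not identically distributed \cite{DP2,D2}, while each of its members remained Gaussian.

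The set $W$ depends only on the laws of the single vectors $X(t)$, whereas the hypothesis concerns all linear combinations $\sum c_jX(t_j)$. We ask which of these combinations the theorem needs. We require them to be distributed as for a bounded Gaussian process only when $c$ belongs to a family $\Lambda$, and we classify all families.

There are exactly three possibilities: the theorem holds in full, it holds with the sharp exponent $1/3$ in place of $1/2$, or there is no bound at all on the growth of $W_n$ (Theorems 1 and 2). The middle case already occurs for a continuous process on $[0,1]$ whose values are standard normal and whose increments are jointly Gaussian (Theorem 3).

It is classical that a bivariate normal law is determined by infinitely many of its projections and not by finitely many \cite{R,HT}. F\"ollmer, Wu and Yor \cite{FWY} changed the Wiener measure by a density without changing its marginals of a given order. Our examples also use a change of density. The difficulty is that it must alter the tail of the supremum by as much as the upper bound permits, while the prescribed laws stay exactly normal.

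The Gaussian rate rests on Talagrand's tail estimate \cite{T84}, and so on the law of the whole path. We use chaining instead. For earlier chaining bounds on tails see \cite{S} in the Gaussian case and \cite{BK,Di} beyond it. Here the leading term must have constant one and the remainder must have the optimal order, with no entropy assumption.

\section{Asymptotic behavior of $W_n$}
\subsection{Notation}

$T$ is a separable metric space and all processes are separable. Convex hulls are closed, $\rho$ is the Hausdorff distance, and $B_d$, $S_d$ are the unit ball and sphere of $\R^d$. The standard normal density is $\varphi$. The letter $C$ denotes absolute constants, which may vary.

$G=\{G(t),\,t\in T\}$ is an a.s.\ bounded centered Gaussian process in $\R^d$, and $R_t$ is the covariance matrix of $G(t)$. Put
$$
W=\conv\bigcup_{t\in T}R_t^{1/2}B_d,\qquad \rho_n=\rho(W_n/u_n,\,W).
$$
The support function of $W$ is $\sigma(\theta)=\sup_t\langle R_t\theta,\theta\rangle^{1/2}$. Note that $W$ is built from $G$, and $W_n$ from $X$.

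A finite vector $c=(c_1,\dots,c_p)$ of nonzero reals is a \emph{mean} if $\sum c_j=1$ and a \emph{contrast} if $\sum c_j=0$. Negative entries are allowed, so up to a factor these give all linear combinations. Let $\Lambda$ be a family of means and contrasts, of any lengths. We say that $X$ \emph{imitates $G$ along $\Lambda$} if
$$
\sum_jc_jX(t_j)\ \stackrel{\mathcal D}{=}\ \sum_jc_jG(t_j)
$$
for all $c\in\Lambda$ and all $t_1,\dots,t_p\in T$, not necessarily distinct. The family $\Lambda$ has
\begin{itemize}
\item \emph{type I} if it contains infinitely many means;
\item \emph{type II} if it contains a contrast and a finite, nonzero number of means;
\item \emph{type III} otherwise.
\end{itemize}

\subsection{Limit shape}

\begin{thm}
Let $X$ imitate a bounded centered Gaussian process $G$ along a family of type I or II. Put $\kappa=1/2$ for type I and $\kappa=1/3$ for type II.

1) Almost surely $\rho_n=O((\ln n)^{-\kappa})$.

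2) If $T$ is compact and $G$ is continuous, then a.s.\ $\rho_n=o((\ln n)^{-\kappa})$.

3) $Ef(W_n/u_n)\to f(W)$ for every continuous, nonnegative, increasing functional $f$ on compact convex sets that is homogeneous of positive degree.
\end{thm}

\begin{rem}
The exponent $1/2$ applies whenever $X$ and $G$ have the same two-time marginals. The exponent $1/3$ applies whenever each value and each increment of $X$ has the same law as for $G$.
\end{rem}

\subsection{Examples}

\begin{thm}
Let $\Lambda$ be any family of means and contrasts, let $d\ge1$, and let $r_n>0$, $r_n\to0$. There are a compact metric space $T$, a continuous centered Gaussian process $G$ with $W=B_d$, and a continuous process $X$ imitating $G$ along $\Lambda$, such that a.s.
\begin{align}
\limsup_n\ (\ln n)^{1/2}\rho_n/r_n&=\infty &&\text{for type I},\label{I}\\
\limsup_n\ (\ln n)^{1/3}\rho_n/r_n&=\infty &&\text{for type II},\label{II}\\
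\lim_n\ r_n\rho_n&=\infty &&\text{for type III}.\label{III}
\end{align}
The laws of $X$ and $G$ can be taken mutually absolutely continuous.
\end{thm}

\begin{rem}
The new examples are (\ref{II}) and (\ref{III}). In (\ref{I}) we take $X=G$; this easy case is included to complete the classification. By (\ref{II}), the unnormalized distance $\rho(W_n,u_nW)$, which tends to zero for continuous Gaussian processes, can be nearly of order $(\ln n)^{1/6}$ along a subsequence.
\end{rem}

Our proof of Theorem 2 takes for $T$ a Cantor set. For the family consisting of the mean $(1)$ and all contrasts, an interval will do.

\begin{thm}
Let $r_n>0$, $r_n\to0$. There is a continuous real process $X$ on $[0,1]$ such that every $X(t)$ is standard normal, $X-X(0)$ is a Gaussian process, and (\ref{II}) holds a.s.\ with $W=[-1,1]$.
\end{thm}

\section{Proofs}

\textbf{Proving Theorem 1.} We first identify the laws that $\Lambda$ prescribes, and then turn them into tail bounds.

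\begin{lem}
Let $X$ imitate $G$ along $\Lambda$, let $\theta\in S_d$, and put $Y=\langle\theta,X\rangle$, $\Gamma=\langle\theta,G\rangle$. For type I,
\begin{equation}\label{pairs}
(Y(s),Y(t))\stackrel{\mathcal D}{=}(\Gamma(s),\Gamma(t)),\qquad s,t\in T.
\end{equation}
For type II,
\begin{equation}\label{incr}
Y(t)\stackrel{\mathcal D}{=}\Gamma(t),\quad Y(t)-Y(s)\stackrel{\mathcal D}{=}\Gamma(t)-\Gamma(s),\qquad s,t\in T.
\end{equation}
\end{lem}

\begin{lem}
Let $\Gamma$ be a real centered Gaussian process on a countable set $T$, with variances at most $\sigma^2$ and $E\sup\Gamma\le w$, where $w>0$. Let $Y$ be a real process on $T$ and let $u\ge1$.

1) Under (\ref{pairs}), \ $P\{\sup Y>\sigma u+C(w+\sigma/u)\}\le e^{-u^2/2}$.

2) Under (\ref{incr}), \ $P\{\sup Y>\sigma u+C(w+\sigma/u+(\sigma w^2u)^{1/3})\}\le e^{-u^2/2}$.
\end{lem}

\noindent\textsc{Proof of Theorem 1.}
We may assume $\sigma_*=\max_{S_d}\sigma>0$. Let $T_0$ be a countable separability set for $X$, and write $\|X\|=\sup_t|X(t)|$.

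Call $w>0$ \emph{admissible} if $T_0$ is a finite union of sets $T'$ with $E\sup_{T'}\langle\theta,G\rangle\le w$ for all $\theta\in S_d$. The number $E\|G\|$ is finite by Fernique's theorem \cite{F}, and it is admissible. In the setting of part 2 every $w>0$ is admissible, since the expected modulus of continuity of $G$ tends to zero by dominated convergence.

Fix an admissible $w$. Put $e_n=w$ for type I and $e_n=(\sigma_*w^2u_n)^{1/3}$ for type II. Parts 1 and 2 follow once we show that a.s.
\begin{equation}\label{goal}
\rho(W_n,u_nW)\le Ce_n\quad\text{for all large }n.
\end{equation}

Lemmas 1 and 2 in the $2d$ coordinate directions give a constant $A$, depending on $G$, such that
\begin{equation}\label{norm}
P\{\|X\|>Au\}\le2d\,e^{-u^2/2},\qquad u\ge1.
\end{equation}
By the Borel--Cantelli lemma, $\max_{i\le n}\|X_i\|=O(u_n)$ a.s. Thus the support functions of $X_n(T)$, $W_n$ and $u_nW$ have Lipschitz constants $O(u_n)$. Let $\Theta_n$ be a $u_n^{-2}$-net of $S_d$ with $O((\ln n)^d)$ points. An inequality between these support functions on $\Theta_n$ extends to $S_d$ with an error $O(1/u_n)$.

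For the outer bound, apply Lemma 2 to each $T'$ and each $\theta\in\Theta_n$, with $u^2=u_n^2+2(d+2)\ln\ln n$. Then $u-u_n\to0$, and the total exceptional probability is $O(n^{-1}(\ln n)^{-2})$. Hence a.s.
$$
X_n(T)\subset u_nW+Ce_nB_d\quad\text{for all large }n.
$$
The sets on the right increase with $n$. The finitely many remaining paths are bounded and lie in the linear span of the symmetric convex set $W$, so they eventually lie in $u_nW$. Therefore $W_n\subset u_nW+Ce_nB_d$ for large $n$.

For the inner bound, let $\theta\in\Theta_n$. If $\sigma(\theta)=0$, both support functions vanish at $\theta$. Otherwise choose $t$ such that $\langle\theta,X(t)\rangle$ has standard deviation $s>0$ with $s\ge\sigma(\theta)-u_n^{-2}$. For a standard normal $\xi$ and large $n$,
$$
nP\{\xi>u_n-u_n^{-1/2}\}\ge (Cu_n)^{-1}e^{\sqrt{u_n}}\ge2\ln n.
$$
So $\max_{i\le n}\langle\theta,X_i(t)\rangle\ge s(u_n-u_n^{-1/2})$ outside an event of probability $n^{-2}$. Summing over $\Theta_n$ and $n$, we get $u_nW\subset W_n+o(1)B_d$ a.s. This proves (\ref{goal}).

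Finally, (\ref{norm}) gives $P\{\max_{i\le n}\|X_i\|>Axu_n\}\le2d\cdot2^{1-x^2}$ for $x\ge1$ and $n\ge2$. If $f$ has degree $q$, then $f(W_n/u_n)\le f(B_d)(\max_{i\le n}\|X_i\|/u_n)^q$. These variables are uniformly integrable, and part 3 follows from part 1. \qed

\medskip
\noindent\textsc{Proof of Lemma 1.}
A mean with all times equal gives the law of $Y(t)$. A contrast with $t_1=s$ and all other times equal to $t$ gives the law of $c_1(Y(s)-Y(t))$. This proves (\ref{incr}).

Let $M$ be the set of all sums $\sum_{j\in J}c_j$, where $c$ is a mean in $\Lambda$ and $J$ is a set of indices, possibly empty. Suppose that $M$ is finite. Then the entries of the means come from a finite set of nonzero numbers. The sum of the positive entries and the sum of the negative entries are bounded, so the lengths are bounded too, and there are only finitely many means. Thus $M$ is infinite for type I.

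Taking $t_j=s$ on $J$ and $t_j=t$ off $J$, we find that
$$
E(\mu Y(s)+(1-\mu)Y(t))^q=E(\mu\Gamma(s)+(1-\mu)\Gamma(t))^q
$$
for all $\mu\in M$ and all integers $q\ge1$. Both sides are polynomials in $\mu$, so they coincide. Hence all mixed moments agree, and these determine a normal law. \qed

\medskip
\noindent\textsc{Proof of Lemma 2.}
We may take $T$ finite and $\sigma=1$, the case $\sigma=0$ being trivial. Give $T$ the pseudometric $\|\Gamma(s)-\Gamma(t)\|_2$. The majorizing measure theorem \cite[Theorem 2.10.1]{T21} provides successively finer partitions $\mathcal A_k$, $k\ge0$, such that
$$
|\mathcal A_k|\le2^{2^k},\qquad \sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(t)\le Cw\quad(t\in T),
$$
where $A_k(t)$ is the cell containing $t$. In every cell choose a point of largest variance, and let $t_k$ be the point chosen in $A_k(t)$. Then $EY(t_k)^2$ is nonincreasing in $k$, and $Y(t_k)=Y(t)$ a.s.\ for large $k$. The pair $(t_{k-1},t_k)$ depends only on $A_k(t)$. Put $v_k=2^{1+k/2}$ and $\Delta_k=\|Y(t_k)-Y(t_{k-1})\|_2$. Then
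$$
\sum_{k\ge1}v_k\Delta_k\le\gamma:=Cw\qquad(t\in T).
$$

Fix a starting level $m$, and attach a centered normal variable $V$ to each cell of each $\mathcal A_k$, $k\ge m$. We have $\sum_k2^{2^k}e^{-v_k^2/2}<1$. So outside an event of probability $e^{-u^2/2}$, all these variables satisfy
\begin{equation}\label{good}
V\le\|V\|_2\sqrt{u^2+v_k^2}.
\end{equation}
At level $m$ we attach $Y(t_m)$, and obtain $Y(t_m)\le u+v_m^2/(2u)$.

For part 2, let $m$ be the least index with $v_m^3\ge\gamma u^2$, so that $v_m^2\le4+2(\gamma u^2)^{2/3}$. At the levels $k>m$ attach $Y(t_k)-Y(t_{k-1})$. Then
$$
Y(t)\le u+\frac{v_m^2}{2u}+\sum_{k>m}\Delta_k(u+v_k)
\le u+\frac{v_m^2}{2u}+\frac{\gamma u}{v_m}+\gamma
\le u+\frac2u+2(\gamma^2u)^{1/3}+\gamma .
$$

For part 1, let $m$ be the least index with $v_m^2\ge\gamma u$, so that $Y(t_m)\le u+2/u+\gamma$. Links with $\Delta_k=0$ can be ignored. For the other links with $k>m$ put
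$$
\mu=\frac{v_k}{u\Delta_k}\ge\frac{v_k^2}{u\gamma}\ge1,\qquad V=\mu Y(t_k)+(1-\mu)Y(t_{k-1}).
$$
This variable is normal by (\ref{pairs}). Since the variances do not increase along the chain,
$$
EV^2=\mu EY(t_k)^2+(1-\mu)EY(t_{k-1})^2+\mu(\mu-1)\Delta_k^2\le1+v_k^2/u^2 .
$$
Now (\ref{good}) gives $V-u\le v_k^2/u=\mu v_k\Delta_k$. Consequently
$$
Y(t_k)-u=\frac{V-u}{\mu}+\Big(1-\frac1\mu\Big)(Y(t_{k-1})-u)\le v_k\Delta_k+(Y(t_{k-1})-u)_+ .
$$
By induction $Y(t)\le u+2/u+2\gamma$. \qed

\bigskip
\noindent\textbf{Proving Theorem 2.}
The main step is to raise one of $N$ independent normal coordinates, chosen at random, to a height $\lambda$. The next lemma hides this change from all the prescribed combinations by means of a uniformly small correction. For $z\in\R^N$ put
$$
\Psi(z)=\frac1N\sum_{j=1}^N\frac{\ind_{[\lambda,\lambda+1]}(z_j)}{\varphi(z_j)}.
$$
If $Z$ is standard normal in $\R^N$, then $E\Psi(Z)=1$. Also $0\le\Psi\le1/\varphi(\lambda+1)$, and $\Psi(z)=0$ unless $\max_jz_j\ge\lambda$.

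\begin{lem}
Let $M\subset\R$ be finite with $0\in M$, and let $p\ge1$ be an integer. There is $L=L(M,p)\ge1$ with the following property. Let $0<\eps\le1$, let $\lambda\ge1$ be an integer, and let $\ln N\ge L\lambda$. Then there is a measurable function
\begin{equation}\label{F}
F(x,z)=\ind_{[0,1]}(x)(\Psi(z)-1)+H(x,z),\qquad |H(x,z)|\le N^{-1/4}\ind_{\{|x|\le L(1+\eps\lambda)\}},
\end{equation}
on $\R\times\R^N$ such that
\begin{equation}\label{null}
\int_\R E\big[e^{i\omega(x+\eps\langle\alpha,Z\rangle)}F(x,Z)\big]\,dx=0
\end{equation}
for all $\omega\in\R$ and all $\alpha\in M^N$ with at most $p$ nonzero coordinates.
\end{lem}

\begin{lem}
Let $0<\eps_k\le2^{-k}$, $k\ge1$, and $\sigma^2=1+\sum\eps_k^2$. Let $Y_k$ be centered normal with variance $\sum_{l\ne k}\eps_l^2$. Suppose that a bounded real process $X$ satisfies, for all large $k$,
\begin{equation}\label{tail}
P\{\sup X\ge a_k+\delta_k+y\}\ge\eta_kP\{Y_k\ge y\},\qquad y\in\R,
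\end{equation}
where $a_k\ge8^k$, $\ 2^{-k}\le\delta_k\le a_k$, and
\begin{equation}\label{small}
\eps_k^2a_k^2+|\ln\eta_k+a_k^2/2|=o(a_k\delta_k).
\end{equation}
Take $W=[-\sigma,\sigma]$. Then there are integers $n_k$ with $u_{n_k}\asymp a_k$ such that a.s.\ $\rho_{n_k}\ge\delta_k/(2u_{n_k})$ for all large $k$.
\end{lem}

\noindent\textsc{Proof of Theorem 2.}
It suffices to give real examples with $W=[-\sigma,\sigma]$. Indeed, divide by $\sigma$ and take $d$ independent copies as coordinates. Then $W=B_d$, and projection onto an axis does not increase $\rho$.

\smallskip
\emph{The Gaussian process.} For numbers $0<\eps_k\le2^{-k}$ to be chosen, put
$$
N_k=\lceil\exp(4^{-k}\eps_k^{-2})\rceil,\qquad T=\prod_{k\ge1}\{1,\dots,N_k\},
$$
with the product topology. Let $\xi\in\R$ and $Z_k\in\R^{N_k}$ be independent and standard normal. For $t\in T$, let $Z_k(t)$ be the coordinate of $Z_k$ indexed by the $k$-th entry of $t$. Define
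\begin{equation}\label{G}
G(t)=\xi+\sum_k\eps_kZ_k(t).
\end{equation}
We have $\eps_kE\max_t|Z_k(t)|\le\eps_k\sqrt{2\ln(2N_k)}\le C2^{-k}$. So the series converges uniformly a.s., and $G$ is continuous with constant variance $\sigma^2=1+\sum\eps_k^2$. Fix $t^*\in T$ and put $Y_k=\sum_{l\ne k}\eps_lZ_l(t^*)$. This variable is independent of $(\xi,Z_k)$, and
\begin{equation}\label{supG}
\sup G\ge\xi+\eps_k\max_tZ_k(t)+Y_k .
\end{equation}
For types I and II we use integers $a_k\ge8^k$ so large that
\begin{equation}\label{r}
r_n\le4^{-k}\quad\text{for all }n\ge a_k.
\end{equation}

\emph{Type I.} Take $X=G$, $\eps_k=1/a_k$ and $\delta_k=2^{-k}$. For large $k$, with probability at least $1/2$ we have $\eps_k\max_tZ_k(t)\ge\eps_k\sqrt{\ln N_k}\ge\delta_k$. So (\ref{tail}) and (\ref{small}) hold with $\eta_k=\frac12P\{\xi\ge a_k\}$. By Lemma 4, eventually $(\ln n_k)^{1/2}\rho_{n_k}\ge2^{-k-2}$. Since $n_k\ge a_k$ for large $k$, (\ref{r}) gives (\ref{I}).

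\smallskip
\emph{The change of measure.} Suppose that $g_k=g_k(\xi,Z_k)$ are integrable, with $Eg_k=0$ and $g_k\ge-2^{-k-1}$. Then $E|g_k|\le2^{-k}$, and $1+\sum_kg_k\ge1/2$ is a probability density. Let $X$ be the series (\ref{G}) under the measure with this density. Its law is equivalent to that of $G$, so $X$ is continuous. In what follows, $E$ refers to the original measure.

By independence of the levels, $X$ imitates $G$ along a mean $c$ provided that
\begin{equation}\label{mean}
E\Big[g_k\exp\Big\{i\omega\Big(\xi+\eps_k\sum_jc_jZ_k(t_j)\Big)\Big\}\Big]=0
\end{equation}
for all $k$, $\omega$ and $t_j$. If
\begin{equation}\label{contrast}
E[g_k\mid Z_k]=0\quad\text{for all }k,
\end{equation}
then the law of the whole sequence $(Z_k)$ is unchanged. In that case $X$ imitates $G$ along every contrast.

When $\Lambda$ has a finite, nonzero number of means, let $p$ be their largest length. Let $M$ be the finite set from the proof of Lemma 1, and let $L=L(M,p)$. Grouping equal coordinates gives $\sum_jc_jZ_k(t_j)=\langle\alpha,Z_k\rangle$ with $\alpha$ as in Lemma 3. Let $F_k$ be given by that lemma for $\eps_k$, $N_k$ and some $\lambda_k$. By (\ref{null}), for every $a\in\R$ the variable $F_k(\xi-a,Z_k)/\varphi(\xi)$ is centered and satisfies (\ref{mean}) in place of $g_k$.

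\smallskip
\emph{Type II.} Put $\beta_k=2^{-k}/(3L)$ and, writing $a=a_k$,
$$
\lambda_k=a,\qquad\eps_k=\beta_ka^{-2/3},\qquad\delta_k=\eps_k\lambda_k=\beta_ka^{1/3},\qquad\ell=L(1+\delta_k).
$$
Then $\ln N_k\ge4^{-k}\beta_k^{-2}a^{4/3}\ge16La\delta_k$. Take $a$ so large that also $\delta_k\ge k$ and $\ell\le a$. Lemma 3 applies. Moreover $a\ell+\ell^2/2\le4La\delta_k\le\frac14\ln N_k$, whence
\begin{equation}\label{dom}
N_k^{-1/4}/\varphi(x)\le1/\varphi(a)\qquad\text{for }|x|\le a+\ell.
\end{equation}
Define
$$
g_k=\eta_k\,\frac{F_k(\xi-a,Z_k)-F_k(\xi,Z_k)}{\varphi(\xi)},\qquad\eta_k=2^{-k-4}\varphi(a+1).
$$
This variable satisfies (\ref{mean}). It also satisfies (\ref{contrast}), by translation invariance of Lebesgue measure.

To bound $g_k$ from below, expand the numerator by (\ref{F}). Four terms can be negative:
$$
-\ind_{[a,a+1]}(\xi),\qquad-\ind_{[0,1]}(\xi)\Psi(Z_k),\qquad H(\xi-a,Z_k),\qquad-H(\xi,Z_k).
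$$
After division by $\varphi(\xi)$ their absolute values are at most $1$, $5$, $1$ and $1$ times $1/\varphi(a+1)$. Here we used $1/\varphi(1)<5$ and (\ref{dom}). Therefore
\begin{equation}\label{low}
g_k\ge-2^{-k-1}+\eta_k\,\frac{\ind_{[a,a+1]}(\xi)\Psi(Z_k)}{\varphi(\xi)}.
\end{equation}
So $X$ is well defined and imitates $G$ along $\Lambda$.

The density $1+\sum_lg_l$ dominates the last term of (\ref{low}). That term has expectation $\eta_k$, is independent of $Y_k$, and vanishes unless $\xi+\eps_k\max_tZ_k(t)\ge a+\delta_k$. Together with (\ref{supG}) this proves (\ref{tail}). Condition (\ref{small}) holds because $\eps_k^2a^2=\eps_ka\delta_k$, $\ \ln\eta_k+a^2/2=O(a)$ and $\delta_k\to\infty$. By Lemma 4, $(\ln n_k)^{1/3}\rho_{n_k}$ is eventually at least a fixed positive multiple of $\delta_ka_k^{-1/3}=\beta_k$. Now (\ref{r}) gives (\ref{II}).

\smallskip
\emph{Type III.} Put $\delta_k=\max\{n/r_n:n\le4^{k+1}\}$. It suffices to arrange that
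\begin{equation}\label{heavy}
P\{\sup X\ge\delta_k\}\ge2^{-k-5}\qquad\text{for all }k.
\end{equation}
Indeed, the Borel--Cantelli lemma then shows that for large $k$ one of the first $4^k$ paths reaches $\delta_k$. So $\max W_n\ge n/r_n$ for all large $n$, which implies (\ref{III}).

If $\Lambda$ contains no mean, take $\eps_k=2^{-k}$ and $X=G+\delta_J$, where $J$ is independent of $G$ and $P\{J=k\}=2^{-k}$. Contrasts are unchanged and (\ref{heavy}) holds. The laws of $X$ and $G$ are equivalent because those of $\xi+\delta_J$ and $\xi$ are.

Otherwise $\Lambda$ consists of finitely many means. Put $\lambda_k=\lceil\delta_k/\eps_k\rceil$. Since $\ln N_k\ge4^{-k}\eps_k^{-2}$, we can choose $\eps_k$ so small that
$$
\ln N_k\ge L\lambda_k,\qquad N_k^{-1/4}\le\varphi(L(2+\delta_k)).
$$
Define $g_k=\eta_kF_k(\xi,Z_k)/\varphi(\xi)$ with $\eta_k=2^{-k-4}$. It satisfies (\ref{mean}). After division by $\varphi(\xi)$, the two possibly negative terms in (\ref{F}) are at most $5$ and $1$ in absolute value. So (\ref{low}), and hence (\ref{tail}), hold with $a=0$. Taking $y=0$ gives (\ref{heavy}). \qed

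\medskip
\noindent\textsc{Proof of Lemma 3.}
Put $m=|M|$ and $\mu_*=\max_{\mu\in M}|\mu|$. Call a finite signed measure on $\R^2$ \emph{null} if its image under $(x,y)\mapsto x+\eps\mu y$ is zero for every $\mu\in M$. Write $[x,y]$ for the unit mass at $(x,y)$. The convolution of the $m$ measures
$$
[0,0]-[\eps\mu,-1],\qquad\mu\in M,
$$
is null, since each of the maps annihilates one factor. (This is the usual switching configuration of discrete tomography.) Its translates are null too. So, modulo null measures, a unit mass can be replaced by fewer than $2^m$ signed unit masses. Each of them is lower by an integer $l\in\{1,\dots,m\}$ and is displaced horizontally by at most $\eps\mu_*l$.

Start with the unit mass at $(0,\lambda)$, and repeatedly make this replacement for all masses of positive height. After at most $\lambda$ rounds we have at most $2^{m\lambda}$ signed unit masses, all in the set $\{|x|\le\eps\mu_*(\lambda+m),\ -m<y\le0\}$. Convolve with Lebesgue measure on the unit square. We obtain a null measure with density
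$$
\chi(x,y)=\ind_{[0,1]}(x)\ind_{[\lambda,\lambda+1]}(y)-q(x,y),\qquad|q|\le2^{m\lambda}.
$$
If $L$ is large, $q$ vanishes outside $\{|x|\le L(1+\eps\lambda),\ |y|\le m\}$. Since $0\in M$, we have $\int q(x,y)\,dy=\ind_{[0,1]}(x)$. Put
$$
F_0(x,z)=\frac1N\sum_j\frac{\chi(x,z_j)}{\varphi(z_j)}=\ind_{[0,1]}(x)(\Psi(z)-1)-S(x,z),
$$
where
$$
S(x,z)=\frac1N\sum_j\Big(\frac{q(x,z_j)}{\varphi(z_j)}-\ind_{[0,1]}(x)\Big).
$$
The function $F_0$ satisfies (\ref{null}): in the $j$-th term, integrate first over $(x,z_j)$ and use $\alpha_j\in M$.

The error $S$ is small for most $z$, but we need a uniform bound. We remove its large values and then restore the marginals of order $p$. A similar repair of marginals is used in \cite{AGM}.

Fix $x$. Then $S(x,Z)$ is an average of $N$ independent centered variables. They are bounded by $1+2^{m\lambda}/\varphi(m)$, which is at most $N^{1/8}$ if $L$ is large. Put
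$$
D=S\,\ind_{\{|S|>N^{-1/4}/2\}}.
$$
For $I\subset\{1,\dots,N\}$, let $D_I$ be the Gaussian integral of $D$ over the coordinates outside $I$. If $|I|\le p$, the coordinates in $I$ contribute at most $pN^{-7/8}\le N^{-1/4}/4$ to $|S|$, again for large $L$. Hoeffding's inequality for the other coordinates gives, at every point,
$$
|D_I|\le2N^{1/8}\exp(-N^{1/4}/32).
$$
Consider the part of order at most $p$ of the Hoeffding decomposition of $D$,
$$
\widehat D=\sum_{|J|\le p}\ \sum_{I\subset J}(-1)^{|J\setminus I|}D_I .
$$
It has at most $(2N+1)^p$ terms. Since $N\ge e^L$, we get $|\widehat D|\le N^{-1/4}/2$ for large $L$.

The inner sum has zero integral in each coordinate belonging to $J$. So if $|I_0|\le p$ and we integrate $\widehat D$ over the coordinates outside $I_0$, only the sets $J\subset I_0$ remain. By inclusion--exclusion their contributions add up to $D_{I_0}$. Thus, for each $x$, the function $D-\widehat D$ is orthogonal to all bounded functions of at most $p$ coordinates.

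It follows that $F=F_0+D-\widehat D$ satisfies (\ref{null}). It has the form (\ref{F}) with $H=-(S-D)-\widehat D$. \qed

\medskip
\noindent\textsc{Proof of Lemma 4.}
Write $a=a_k$ and $\delta=\delta_k$. We have $a\delta\ge a^{2/3}\ge4^k$, so $\ln a=o(a\delta)$. The variance of $Y_k$ is $\sigma^2-1-\eps_k^2$. Therefore
$$
\ln P\{Y_k\ge(\sigma^2-1)a\}=-(\sigma^2-1)a^2/2+O(\eps_k^2a^2+\ln a).
$$
By (\ref{tail}) and (\ref{small}), for large $k$,
$$
P\{\sup X\ge\sigma^2a+\delta\}\ge\exp(-\sigma^2a^2/2-a\delta/4).
$$
Put $n_k=\lfloor\exp(\sigma^2a^2/2+a\delta/2)\rfloor$. Then $u_{n_k}\asymp a$ and
$$
\sigma u_{n_k}\le\sigma\sqrt{\sigma^2a^2+a\delta}\le\sigma^2a+\delta/2 .
$$
The probability that $\max W_{n_k}<\sigma^2a+\delta$ is at most $\exp(-\frac12e^{a\delta/4})$, which is summable in $k$. So a.s.\ $\max W_{n_k}-\sigma u_{n_k}\ge\delta/2$ for large $k$. \qed

\bigskip
\noindent\textbf{Proving Theorem 3.}
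We work on the circle $\R/\mathbb Z$, parametrized by $[0,1]$, and write $|t|$ for the distance to the nearest integer. Take $a=a_k\ge8^k$ satisfying (\ref{r}), and put
$$
\eps_k=2^{-k}a^{-2/3},\qquad N_k=\lceil\exp(a^{4/3})\rceil,\qquad\lambda=a/2,\qquad\delta_k=\eps_k\lambda.
$$
Let $Z_k(t)$ be $\sqrt{N_k}$ times the white noise of the arc $[t,t+1/N_k]$. The noises are independent of each other and of $\xi$. Then $Z_k$ is a continuous stationary Gaussian process with covariance function $b(t)=(1-N_k|t|)_+$. Dudley's entropy bound gives $E\|Z_k\|\le C\sqrt{\ln N_k}\le Ca^{2/3}$. Hence (\ref{G}) again defines a continuous process with variance $\sigma^2=1+\sum\eps_k^2$. Choose $a$ so large that $\delta_k\ge k$ and $P\{\|Z_k\|\le\lambda\}\ge1/2$.

Let $Q$ be the law of $(\xi,Z_k)$. Let $Z'$ be $Z_k$ conditioned on $\|Z_k\|\le\lambda$, and let $U$, $V$ be uniform on $[0,1]$, the three being independent. Consider the laws
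$$
Q_1\ \text{ of }\ \big(V,\ Z'+\lambda b(\cdot-U)\big),\qquad Q_2\ \text{ of }\ \big(V+\delta_kb(U),\ Z'\big).
$$
For every $t$, the variable $x+\eps_kz(t)$ has the same distribution under $Q_1$ and $Q_2$, because $b(t-U)\stackrel{\mathcal D}{=}b(U)$. Let $Q_i^a$ be $Q_i$ shifted by $a$ in the first coordinate. All four laws are absolutely continuous with respect to $Q$. Put
$$
g_k=\eta_k\,\frac{d(Q_1^a-Q_2^a-Q_1+Q_2)}{dQ}(\xi,Z_k),\qquad\eta_k=2^{-k-4}\varphi(a+1).
$$
This variable satisfies (\ref{mean}) for $c=(1)$, and it satisfies (\ref{contrast}).

We bound the two negative terms. By the Cameron--Martin formula, the law of $Z'+\lambda b(\cdot-s)$ has density at most $2e^{\lambda z(s)-\lambda^2/2}\ind_{\{z(s)\le2\lambda\}}$ with respect to that of $Z_k$. Since $a\ge8$,
$$
\frac{dQ_1}{dQ}\le\frac{2e^{3a^2/8}}{\varphi(1)}\le\frac1{\varphi(a+1)}.
$$
Next, $P\{b(U)>0\}=2/N_k$. So the first coordinate under $Q_2^a$ has Lebesgue density at most $\ind_{[a,a+1]}+2N_k^{-1}\ind_{[a,a+1+\delta_k]}$. Also $(a+1)\delta_k+\delta_k^2/2\le2a\delta_k\le\ln N_k$. Hence $dQ_2^a/dQ\le6/\varphi(a+1)$. Altogether,
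$$
g_k\ge-2^{-k-1}+\eta_k\,\frac{dQ_1^a}{dQ}(\xi,Z_k).
$$
The change of measure from the proof of Theorem 2 now gives a continuous process $X$. Its values are $N(0,\sigma^2)$, and $X-X(0)$ has the law of $G-G(0)$.

Since $Z'(U)$ is symmetric, $x+\eps_k\max z\ge a+\delta_k$ with $Q_1^a$-probability at least $1/2$. Let $Y_k$ be the value of $\sum_{l\ne k}\eps_lZ_l$ at the first maximizer of $Z_k$ in $[0,1]$. Under the original measure, $Y_k$ is independent of $(\xi,Z_k)$ and is centered normal with variance $\sum_{l\ne k}\eps_l^2$. Thus (\ref{tail}) holds with $\eta_k/2$ in place of $\eta_k$. Condition (\ref{small}) is checked as for type II. Since $\delta_ka_k^{-1/3}=2^{-k-1}$, Lemma 4 and (\ref{r}) give (\ref{II}). It remains to divide $X$ by $\sigma$. \qed

\section{Concluding remarks}

1. The proof of Lemma 2 uses normality of $Y$ only through the bound $e^{-x^2/2}$ on standardized tails. So part 1 of that lemma also holds for $Y(t)=\langle t,\zeta\rangle$, $T\subset\R^N$, whenever $Ee^{\langle x,\zeta\rangle}\le e^{|x|^2/2}$ for all $x$. Here $\Gamma(t)=\langle t,Z\rangle$ with $Z$ standard normal.

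\medskip
2. Theorem 3 treats only the mean $(1)$. We do not know whether the examples of Theorem 2 exist on $[0,1]$ for every finite set of means.

\medskip
3. The exponents $1/2$ and $1/3$ describe the worst case over $G$. We have not determined the slowest rate among the processes that imitate one given $G$, such as Brownian motion.

\end{document}
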